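# SHARP LIMITS OF STRATEGIC TRANSFER LEARNING IN SYMMETRIC FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to equilibrium a bidding policy can stay in a first-price auction when: a) all bidders use it; b) their values are i.i.d. on a known interval, with a binding reserve; and c) the distribution function of the highest competing value is known only up to $L^p$ distance $\delta$ from a regular estimate. We measure the worst-case gain from deviating, maximized over values (local regret) or averaged over them (global regret). For fixed $p\in[1,\infty)$ and $\delta\to0$, the optimal orders among deterministic policies are $\delta^{p/(p+1)}$ and $\delta^{2p/(2p+1)}$, respectively. Among independently randomized policies they are $\delta^{2p/(2p+1)}$ and $\delta^{\min\{1,\,6p/(4p+3)\}}$. Thus the robust equilibria of Si, Gultekin, Blanchet and Flores cannot improve on the order of regret of the non-robust equilibrium, while randomization can. We also prove a sharp trade-off showing that no policy attains both randomized rates.

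## 1. Introduction

This paper determines how much of an equilibrium can survive being transferred from one auction environment to a nearby one.

Our starting point is the work of Si, Gultekin, Blanchet and Flores [11]. There, bidders estimate the distribution of the highest competing value from a second-price exchange and use it in a first-price exchange, whose true distribution lies within distance $\delta$ of the estimate. Two solutions are studied. The distributionally robust Nash equilibrium (DRNE) protects each value separately. The global version (GDRNE) protects the average over values. In their uniform example, these move the non-robust bids by order $\delta^{p/(p+1)}$ and $\delta$, respectively, and the smaller movement is offered as a reason to expect better transfer.

Could a further refinement transfer better still? To compare all solution concepts at once, we apply one test to the policies they produce. Suppose everyone adopts the policy. How much can a bidder gain by deviating once she learns the true distribution? This regret differs from the maxmin utility in [11], but it has the same local and global versions.

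Our first contribution is a lower bound for every common policy, with no monotonicity or continuity requirement, together with matching upper bounds. We assume i.i.d. values on a known interval, a binding reserve, and an estimated density bounded above and, beyond the reserve, away from zero. Among deterministic policies, the non-robust equilibrium is already order-optimal. Among randomized policies the rates are polynomially better, and the global rate changes form at $p=3/2$.

Our second contribution is that the choice between local and global robustness cannot be avoided. Every common policy satisfies
$$(\text{local regret})\times(\text{global regret})^{1/(2p)}\ge c\,\delta,$$
and one family of policies attains this bound all the way between the two optima.

Section 2 sets up the model and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 gives examples. Section 6 discusses the uncertainty set, and Section 7 concludes. The remaining proofs are in Appendix A.

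## 2. Preliminaries and Assumptions

Fix $p\in[1,\infty)$. For distribution functions $G,G'$, let $D_p(G,G')=(\int|G-G'|^p\,dy)^{1/p}$, as in [11]. For $p=1$ this is the Wasserstein distance.

**Assumption 1.**

1. *There are $N+1\ge2$ bidders, with i.i.d. values in $[\underline u,\overline u]\subset[0,\infty)$. The reserve is $r\in(\underline u,\overline u)$. A bidder abstains, which we write as $b=0$, or bids $b\in[r,\overline u]$. Ties are broken uniformly.*
2. *The estimated value distribution $\hat F$ is continuous and strictly increasing on $[\underline u,\overline u]$, with $\hat F(\underline u)=0$ and $\hat F(\overline u)=1$. The function $\hat G=\hat F^N$ is $L$-Lipschitz, and its density is bounded away from zero on $[r,\overline u]$.*
3. *The true value distribution belongs to*
$$\mathcal U_\delta=\{F\text{ on }[\underline u,\overline u]:\ D_p(F^N,\hat G)\le\delta\}.$$

We write $G=F^N$ for the distribution of the highest competing value, $v=\hat F^{-1}$, and $t_0=\hat F(r)\in(0,1)$. The map $v$ is bi-Lipschitz on $[t_0,1]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,N,r,\hat F$ and may change from line to line. Throughout, $\delta$ is smaller than such a constant.

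The symmetric equilibrium for $\hat F$ is [9]
$$b_0(u)=u-\frac{\int_r^u\hat G(y)\,dy}{\hat G(u)},\qquad u\in[r,\overline u].$$
It is continuous and strictly increasing, with $b_0(r)=r$. Let $W(u,z)=(u-b_0(z))\hat G(z)$. For $u,z\in[r,\overline u]$,
$$c(u-z)^2\le W(u,u)-W(u,z)=\int_z^u(\hat G(y)-\hat G(z))\,dy\le C(u-z)^2.\tag{1}$$

A *policy* $\pi$ is a Markov kernel from values to bids. It may depend on $\hat F,p,\delta$. All bidders use it, with independent private randomness. It is *deterministic* if each $\pi(u,\cdot)$ is a point mass. Let $x_F(b)$ be the probability that $b$ wins against $N$ rivals who use $\pi$ and have values drawn from $F$, with $x_F(0)=0$. Put
$$\Pi_F(u)=\sup_b\,(u-b)x_F(b),\qquad R_F(u)=\Pi_F(u)-\int(u-b)x_F(b)\,\pi(u,db).$$

**Definition 1** (Local and global regret).
$$\mathrm{LR}(\pi)=\sup_{F\in\mathcal U_\delta}\sup_uR_F(u),\qquad \mathrm{GR}(\pi)=\sup_{F\in\mathcal U_\delta}\int R_F\,dF.$$

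These are the least $\epsilon$ for which $\pi$ is an interim, respectively ex ante, $\epsilon$-equilibrium under every distribution in $\mathcal U_\delta$.

## 3. Limits of Strategic Transfer Learning

### 3.1. Optimal Rates

**Theorem 1.** *Under Assumption 1, the infima of the two regrets are bounded above and below by constant multiples of the following quantities.*

| | $\inf\mathrm{LR}$ | $\inf\mathrm{GR}$ |
|---|---|---|
| deterministic policies | $\delta^{p/(p+1)}$ | $\delta^{2p/(2p+1)}$ |
| all policies | $\delta^{2p/(2p+1)}$ | $\delta^{\min\{1,\,6p/(4p+3)\}}$ |

The proof rests on three propositions. The first shows that the deterministic rates are attained by $b_0$ and by its small perturbations.

**Proposition 1.** *Let $s:[r,\overline u]\to[r,\overline u]$ be continuous and strictly increasing, with $s(r)=r$. Suppose that, for all $u,z$,*
$$|(s-b_0)(u)-(s-b_0)(z)|\le K(\delta+\sqrt\delta\,|u-z|).$$
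*The policy that abstains below $r$ and otherwise bids $s(u)$ has $\mathrm{LR}\le C\delta^{p/(p+1)}$ and $\mathrm{GR}\le C\delta^{2p/(2p+1)}$. Here $C$ also depends on $K$.*

To do better, we perturb each bidder's quantile.

**Definition 2** (Dithered policy). *Under $\pi_\sigma$, values $u\le r$ abstain. A value $u>r$ draws $\xi$ uniformly from $[-\sigma,\sigma]$ and reflects $\hat F(u)+\xi$ into $[t_0,1]$ at the endpoints, obtaining $Y$. With $Z=v(Y)$, she bids $b_0(Z)$ if $b_0(Z)\le u$, and abstains otherwise.*

In particular, $\pi_\sigma$ never overbids.

**Proposition 2.** *There is a constant $\sigma_0>0$ such that, for $\sqrt\delta\le\sigma\le\sigma_0$,*
$$\mathrm{LR}(\pi_\sigma)\le C(\sigma^2+\delta\sigma^{-1/p}),\qquad
\mathrm{GR}(\pi_\sigma)\le\begin{cases}C\big(\sigma^2+(\delta\sigma^{-1/p})^{3/2}\big),&p\le3/2,\\ C\sigma^2,&p\ge3/2.\end{cases}$$

The main step is the converse. Any policy that does well under the estimate can be exploited under a nearby distribution.

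**Proposition 3.** *There are constants $\gamma,H_0,c_*,C_*>0$ with the following property. Let $0<H\le H_0$ and $0<\epsilon\le\gamma^4H$, and let $k$ be an integer with $1\le k\le c_*/\sqrt H$. For every policy with $\int R_{\hat F}\,d\hat F\le\epsilon$, there is $F$ with $dF/d\hat F\in[1/2,3/2]$ such that*
$$\operatorname*{ess\,sup}_{\hat F}R_F\ge c_*H,\qquad\int R_F\,dF\ge c_*kH^{3/2},$$
*and*
$$D_p(F^N,\hat G)^p\le\begin{cases}C_*kH^p(H+\sqrt\epsilon)&\text{in general},\\ C_*kH^{p+1}&\text{if the policy is deterministic}.\end{cases}$$

*Sketch of Proof.* Small regret under $\hat F$ forces the rank of a bid to lie within about $\sqrt\epsilon$ of the quantile of its value. A bump of height $H$ in the value distribution therefore reappears in the bid distribution if its width exceeds a constant times $H+\sqrt\epsilon$. Against a deterministic policy, width of order $H$ suffices, because we can reweight values according to their bids. Values within about $\sqrt H$ of the bump gain order $H$ by bidding at its peak, while the policy gains much less. The full proof is in Appendix A.2. □

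*Proof of Theorem 1.* The upper bounds follow from Proposition 1 with $s=b_0$ and from Proposition 2. In the latter, take $\sigma=\delta^{p/(2p+1)}$ for local regret and $\sigma=\delta^{\min\{1/2,\,3p/(4p+3)\}}$ for global regret.

For the lower bounds, let $a>0$ be a small constant and choose parameters as follows.

| case | $H$ | $\epsilon$ | $k$ | bound on $D_p^p$ |
|---|---|---|---|---|
| deterministic, local | $a\delta^{p/(p+1)}$ | $\gamma^4H$ | $1$ | $CH^{p+1}$ |
| deterministic, global | $a\delta^{2p/(2p+1)}$ | $\gamma^4H$ | $\lfloor c_*/\sqrt H\rfloor$ | $CH^{p+1/2}$ |
| all, local | $a\delta^{2p/(2p+1)}$ | $\gamma^4H$ | $1$ | $CH^{p+1/2}$ |
| all, global, $p\ge3/2$ | $a\delta$ | $\gamma^4H$ | $\lfloor c_*/\sqrt H\rfloor$ | $CH^p$ |
| all, global, $p<3/2$ | $a\delta^{4p/(4p+3)}$ | $H^{3/2}$ | $1$ | $CH^{p+3/4}$ |

In each row, $\epsilon$ has the claimed order. If $\int R_{\hat F}\,d\hat F>\epsilon$, then $\hat F$ itself proves the bound. Otherwise Proposition 3 applies. The last column is at most $\delta^p$ for small $a$, so $F\in\mathcal U_\delta$, and the relevant regret under $F$ is at least $c\epsilon$. □

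**Remark 1.** The DRNE and GDRNE of [11] are deterministic. Their regret is therefore at least that in the first row of Theorem 1, whatever higher-order corrections are added. By Proposition 1, the GDRNE attains that row whenever its expansion $b_0+O(\delta)$ holds uniformly in the value.

### 3.2. The Trade-off Between Local and Global Robustness

Write $\rho_L=\delta^{2p/(2p+1)}$ and $\rho_G=\delta^{\min\{1,6p/(4p+3)\}}$. Note that $\delta\le\rho_G=o(\rho_L)$.

**Theorem 2.** *Under Assumption 1, every policy satisfies*
$$\mathrm{LR}(\pi)\,\mathrm{GR}(\pi)^{1/(2p)}\ge c\,\delta.\tag{2}$$
*Conversely, if $\rho_G\le\sigma^2\le\rho_L$, then $\mathrm{GR}(\pi_\sigma)\le C\sigma^2$ and $\mathrm{LR}(\pi_\sigma)\le C\delta\sigma^{-1/p}$.*

*Proof.* The converse follows from Proposition 2. For (2), let $\epsilon=\mathrm{GR}(\pi)$, so that $\epsilon\ge c\delta$ by Theorem 1. Put $H=a\delta\epsilon^{-1/(2p)}$ with $a\le1$.

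If $\epsilon>\gamma^4H$, then $\mathrm{LR}(\pi)\ge\epsilon>\gamma^4H$ and we are done. Otherwise apply Proposition 3 with $k=1$. We have $H\le C\delta^{1-1/(2p)}\le C\sqrt\delta\le C\sqrt\epsilon$, so
$$D_p(F^N,\hat G)^p\le CH^p\sqrt\epsilon=Ca^p\delta^p.$$
For small $a$ this gives $F\in\mathcal U_\delta$, and hence $\mathrm{LR}(\pi)\ge c_*H$. □

**Remark 2.** Since $\rho_L\,\rho_G^{1/(2p)}=o(\delta)$, no policy attains both rates in the second row of Theorem 1.

## 4. Connections with Existing Literature

The model, the distance $D_p$ and the distinction between local and global robustness come from [11], which computes maxmin equilibria and does not bound regret. Existence and welfare of approximate maxmin equilibria are studied in [12].

The closest equilibrium guarantee that we know is due to Fu and Lin [4]. They estimate utilities from samples, uniformly over monotone strategies, and deduce that approximate equilibria carry over between the empirical and true distributions. Their lower bound concerns the estimation of utilities. Our deterministic local upper bound is an elementary uniform estimate of the same kind, and we claim no novelty for it. We know of no earlier version of the other three rates, of the lower bounds for arbitrary policies, or of (2).

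Regret near a reference distribution is well studied for a single decision maker. Bergemann and Schlag [1] find that random prices are optimal. Besbes, Ma and Mouchtaki [2] obtain sharp rates, including $\sqrt\delta$ for Wasserstein pricing. Robust bidding for one bidder is treated in [5, 6, 8]. In our problem the policy also generates the competing bids, and this is why randomization improves the rates.

Using random perturbations of values to absorb errors in the prior is not new. Brustle, Cai and Daskalakis [3] use random rounding to make mechanisms robust. They redesign the mechanism, whereas ours is fixed. Our lower bound uses the familiar link between incentives and monotone allocations [7] and a version of the distributional transform [10].

## 5. Examples

**Example 1** (Exponents). Theorem 1 gives the following powers of $\delta$.

| $p$ | deterministic, local | deterministic, global | randomized, local | randomized, global |
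|---|---|---|---|---|
| $1$ | $1/2$ | $2/3$ | $2/3$ | $6/7$ |
| $3/2$ | $3/5$ | $3/4$ | $3/4$ | $1$ |
| $2$ | $2/3$ | $4/5$ | $4/5$ | $1$ |

The change at $p=3/2$ has a simple source. A bump of height $H$ yields regret $H^{3/2}$, and at fixed width its cost is proportional to $H^p$. For $p<3/2$, one tall bump is the most damaging. For $p>3/2$, many shallow bumps are worse.

**Example 2** (Uniform distribution). Let $N=1$ and let $\hat F$ be uniform. For small $\delta$, the formulas in [11, Example 1] read
$$b_0(u)=r+\frac{(u-r)^2}{2(u-\underline u)},\qquad b_{\rm DRNE}(u)=r+\frac{(u-r)^2}{2(u-u_0)},\qquad u_0=\underline u+O(\delta^{p/(p+1)}).$$
Their difference is $O(\sqrt\delta)$-Lipschitz, so Proposition 1 applies to both. The DRNE therefore attains the optimal deterministic rates here, despite its larger bids.

## 6. Discussions on the Uncertainty Set

The lower bounds do not need atoms or heavy tails. They persist if $\mathcal U_\delta$ is restricted to distributions with $dF/d\hat F\in[1/2,3/2]$, and if local regret is defined by an essential supremum. The upper bounds hold on all of $\mathcal U_\delta$, atoms included.

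In [11], a bidder knows the distribution of her own value. Accordingly, one may average global regret against $\hat F$ instead of $F$. Both theorems remain true. The two measures are comparable in Proposition 3, and the proof of Lemma 2 below covers either one.

## 7. Conclusions and Future Work

For common policies under Assumption 1, we have determined the best order of regret that knowledge transfer can achieve. Improving on the order of the non-robust equilibrium requires randomization, and the amount of randomization selects a point on a sharp frontier between local and global robustness. We have not treated profiles in which bidders use different policies or correlated randomness. The leading constants also remain open.

## Appendix A. Proofs of Main Results

### Appendix A.1. Proofs of Propositions 1 and 2

Fix $F\in\mathcal U_\delta$ and put $e(z)=\max\{|G(z)-\hat G(z)|,\,|G(z-)-\hat G(z)|\}$. Factoring $F^N-\hat F^N$ gives
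$$|F-\hat F|\le t_0^{1-N}|G-\hat G|\quad\text{on }[r,\overline u].\tag{A.1}$$

**Lemma 1.** *For every $z$,*
$$e(z)^{p+1}\le L(p+1)\int_{|y-z|\le e(z)/L}|G-\hat G|^p\,dy.$$
*In particular, $e\le C\delta^{p/(p+1)}\le C\sqrt\delta$.*

*Proof.* Either $G(z)-\hat G(z)=e(z)$ or $\hat G(z)-G(z-)=e(z)$. Since $G$ is monotone and $\hat G$ is $L$-Lipschitz, $|G-\hat G|(y)\ge e(z)-L|y-z|$ for $y>z$ in the first case and for $y<z$ in the second. Integrate. □

For small $\tau\ge\sqrt\delta$, partition $[r,\overline u]$ into intervals $I_j$ with lengths in $[\tau/2,\tau]$.

**Lemma 2.** *Let $h_j\ge0$. Suppose that $R_F(u)=0$ for $u\le r$ and that, for $u>r$,*
$$R_F(u)\le C\tau^2+\max_j\big(Ch_j-c\operatorname{dist}(u,I_j)^2\big)_+.\tag{A.2}$$
*Then*
$$\sup_uR_F\le C\big(\tau^2+\max_jh_j\big),\qquad\int R_F\,dF\le C\Big(\tau^2+\sum_{j:\,h_j>\tau^2}h_j^{3/2}\Big).$$

*Proof.* The first bound is immediate. For the second, absorb the terms with $h_j\le\tau^2$ into $C\tau^2$. Each remaining term is at most $Ch_j$ and vanishes outside a subinterval of $[r,\overline u]$ of length $C\sqrt{h_j}$. By (A.1) and Lemma 1, this interval has mass at most $C\sqrt{h_j}+C\sqrt\delta\le C\sqrt{h_j}$, under $F$ as well as under $\hat F$. Sum over $j$. □

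*Proof of Proposition 1.* Values $u\le r$ have zero regret. Let $\omega=(b_0-s)\hat G$. Since $s(r)=b_0(r)$, the hypothesis gives $|s-b_0|\le C\sqrt\delta$, and hence
$$|\omega(u)-\omega(z)|\le C(\delta+\sqrt\delta\,|u-z|).$$
As $G(z-)\le x_F(s(z))\le G(z)$, we have
$$|(u-s(z))x_F(s(z))-W(u,z)-\omega(z)|\le Ce(z).$$
Abstaining is no better than bidding $r$. A bid above $s(\overline u)$ earns at most $u-s(\overline u)=W(u,\overline u)+\omega(\overline u)$. By (1),
$$R_F(u)\le\sup_z\big[C\delta+C\sqrt\delta\,|u-z|-c(u-z)^2+Ce(z)\big]+Ce(u).$$
This implies (A.2) with $\tau=\delta^{p/(2p+1)}$ and $h_j=\sup_{I_j}e$.

Apply Lemma 1 at a point of each $I_j$ where $e\ge h_j/2$. The windows of integration have radius at most $C\tau$, so they have bounded overlap, and $\sum_jh_j^{p+1}\le C\delta^p$. Consequently
$$\max_jh_j\le C\delta^{p/(p+1)},\qquad\sum_{h_j>\tau^2}h_j^{3/2}\le C\tau^{1-2p}\delta^p=C\tau^2.$$
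Since $\tau^2\le\delta^{p/(p+1)}$, Lemma 2 completes the proof. □

*Proof of Proposition 2.* We have $|Z-u|\le C\sigma$. Positive bids are atomless, so there are no ties. Since $b_0(Z)\le Z-\hat G(r)(Z-r)$, the event $b_0(Z)>u$ forces $Z\le r+C\sigma$. Choose $z_1=r+C\sigma$ large enough to cover this event and to satisfy $\hat F(z_1)\ge t_0+\sigma$. Take $\sigma_0\le(1-t_0)/2$ small enough that $z_1<\overline u$.

First let $z\ge z_1$ and $q=\hat F(z)$. Write $T=\hat F(U)$ for a rival with value $U\sim F$. Up to a null event, she bids at most $b_0(z)$ exactly when $T+\xi\le q$ or $T+\xi\ge2-q$. This includes the case $U\le r$, since then $T+\xi\le t_0+\sigma\le q$. Thus $x_F(b_0(z))=\alpha(q)^N$, where
$$\alpha(q)=P(T+\xi\le q)+P(T+\xi\ge2-q).$$
For uniform $T$, this equals $q-E(q-\xi-1)_++E(q+\xi-1)_+=q$.

Put $\Delta(t)=F(v(t))-t$ on $[t_0,1]$, and $\Delta(t)=0$ for $t>1$. Then
$$|\alpha(q)-q|=|E\Delta(q-\xi)-E\Delta(2-q-\xi)|\le\frac1\sigma\int_{q-\sigma}^{q+\sigma}|\Delta|.$$
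Changing variables and using (A.1), we obtain
$$|x_F(b_0(z))-\hat G(z)|\le\frac C\sigma\int_{|y-z|\le C\sigma}|G-\hat G|\,dy.\tag{A.3}$$

Next let $z\in[r,z_1]$. Then $G(r)\le x_F(b_0(z))\le x_F(b_0(z_1))$. Lemma 1 and (A.3) at $z_1$ give $|x_F(b_0(z))-\hat G(z)|\le C\sigma$. Moreover, $|u-b_0(z)|\le|u-z|+C\sigma$, because $r\le b_0(z)\le z$.

Take $\tau=\sigma$, and let $h_j$ be $\sigma^{-1}$ times the integral of $|G-\hat G|$ over the $C\sigma$-neighborhood of $I_j$. The two cases together give, for $z\in I_j$,
$$|(u-b_0(z))x_F(b_0(z))-W(u,z)|\le C\sigma(|u-z|+\sigma)+Ch_j.$$
Bids above $b_0(\overline u)$ are unnecessary, and abstaining is no better than bidding $r$. So (1) yields
$$\Pi_F(u)\le W(u,u)+C\sigma^2+\max_j\big(Ch_j-c\operatorname{dist}(u,I_j)^2\big)_+.$$
Abstaining when $b_0(Z)>u$ can only raise the payoff. The policy therefore earns at least
$$W(u,u)-C\sigma^2-C\max\{h_j:\operatorname{dist}(u,I_j)\le C\sigma\}.$$
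Subtracting proves (A.2).

Hölder's inequality and bounded overlap give $\sum_jh_j^p\le C\delta^p/\sigma$. Hence $\max_jh_j\le C\delta\sigma^{-1/p}$. For $p\le3/2$,
$$\sum_jh_j^{3/2}\le\Big(\sum_jh_j^p\Big)^{3/(2p)}\le C(\delta\sigma^{-1/p})^{3/2}.$$
For $p\ge3/2$,
$$\sum_{h_j>\sigma^2}h_j^{3/2}\le C\sigma^{2-2p}\delta^p\le C\sigma^2.$$
Lemma 2 completes the proof. □

### Appendix A.2. Proof of Proposition 3

Fix a policy with $\int R_{\hat F}\,d\hat F\le\epsilon$, where $\epsilon$ is small. Write $\Pi=\Pi_{\hat F}$ and $t_i=t_0+i(1-t_0)/5$. Let $A_F$ be the distribution function of one bid under $F$, and let $A=A_{\hat F}$. Bidding just above $b$, or abstaining, shows that
$$\Pi_F(u)\ge(u-b)_+A_F(b)^N,\qquad b\in[r,\overline u].\tag{A.4}$$

Let $T$ be uniform on $[0,1]$, let $U=v(T)$, and draw $B$ from $\pi(U,\cdot)$. Define the rank of the bid by
$$Q=\Theta(B,T),\qquad\Theta(b,t)=P(B<b)+P(B=b,\,T\le t).$$
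Given $B=b$, the rank is a nondecreasing function of $T$. It is uniform on $[A(b-),A(b)]$, because $T$ is conditionally atomless at every atom of $B$. Hence $Q$ is uniform on $[0,1]$, and $B=\beta(Q)$ almost surely, where $\beta$ is the quantile function of $A$.

Put $\chi(q)=q^N\mathbb I\{q>A(0)\}$. Uniform tie-breaking gives $x_{\hat F}(B)=E[\chi(Q)\mid B]$. Define
$$\Lambda(t,q)=\Pi(v(t))-(v(t)-\beta(q))\chi(q),\qquad\lambda(q)=\Lambda(q,q).$$
Both are nonnegative, by (A.4) and $A(\beta(q))\ge q$. Finally, write $t^+=\max(t,t_1)$.

**Lemma 3.** *For small $\epsilon$, we have $A(0)<t_1$ and*
$$E\Lambda(T,Q)\le\epsilon,\qquad\int_0^1\lambda\le\epsilon,\qquad E(T^+-Q^+)^2\le C\epsilon.$$
*Moreover, there is a constant $c_0>0$ such that $\Pi(v(q))\ge c_0$ for $q\ge t_3$.*

*Proof.* Given $B$, both $U$ and $\chi(Q)$ are nondecreasing in $T$. Chebyshev's association inequality gives $E[(U-B)\chi(Q)]\ge E[(U-B)x_{\hat F}(B)]$. Hence $E\Lambda(T,Q)\le\epsilon$.

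Suppose $A(0)\ge t_1$. Then the event $\{B=0,\ T\ge(t_0+t_1)/2\}$ has probability at least $(t_1-t_0)/2$. On it, $\Lambda(T,Q)=\Pi(U)\ge(U-r)t_1^N\ge c$. This is impossible for small $\epsilon$.

Since $T$ and $Q$ have the same law, $E\Pi(v(T))=E\Pi(v(Q))$ and $E\int_Q^T\chi\,dv=0$. Therefore
$$E\Lambda(T,Q)=E\lambda(Q)+E\int_Q^T(\chi(y)-\chi(Q))\,dv(y).$$
The function $\chi$ is nondecreasing and equals $y^N$ on $[t_1,1]$, where $v$ is bi-Lipschitz. The oriented integral is thus at least $c(T^+-Q^+)^2$. This proves the second and third bounds.

Finally, choose $q'\in[t_1,t_2]$ with $\lambda(q')\le C\epsilon$. For $q\ge t_3$, the inequality $\Lambda(q,q')\ge0$ gives
$$\Pi(v(q))\ge(v(q)-v(q'))\chi(q')+\Pi(v(q'))-\lambda(q')\ge(v(t_3)-v(t_2))t_1^N-C\epsilon.\qquad\square$$

Now let $\psi:[0,1]\to[-1/2,1/2]$ be measurable with $\int\psi=0$, and define $F$ by $dF=(1+\psi\circ\hat F)\,d\hat F$. Put
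$$\Psi(q)=E[\psi(T)\mathbb I\{T\le q\}],\qquad\Gamma(q)=E[\psi(T)\mathbb I\{Q\le q\}].$$
Then $F-\hat F=\Psi\circ\hat F$ and $A_F(b)=A(b)+\Gamma(A(b))$. The function $\Gamma$ is $1/2$-Lipschitz with $\Gamma(0)=0$. Let $\kappa(q)=P(\min(T,Q)\le q<\max(T,Q))$. Comparing the two indicators gives
$$|\Gamma-\Psi|\le\|\psi\|_\infty\,\kappa,\qquad\int_0^1|\Gamma-\Psi|\le E\big[|\psi(T)|\,|T-Q|\big].\tag{A.5}$$

**Lemma 4.** *Let $q\ge t_3$ satisfy $\Gamma(q)\ge0$ and $\lambda(q)\le c_0/4$. For almost every $t\ge t_3$ with $|v(t)-v(q)|\le c_0/4$,*
$$R_F(v(t))\ge c\,\Gamma(q)-\lambda(t)-\lambda(q)-C(t-q)^2-C\,E\big[|\Gamma(Q)|+\Lambda(T,Q)\mid T=t\big].$$

*Proof.* We first bound the best response from below. From $(v(q)-\beta(q))\chi(q)=\Pi(v(q))-\lambda(q)\ge3c_0/4$, we get $v(t)-\beta(q)\ge c_0/2$. The map $y\mapsto y+\Gamma(y)$ is increasing, so $A_F(\beta(q))\ge q+\Gamma(q)$. By (A.4),
$$\Pi_F(v(t))\ge(v(t)-\beta(q))(q+\Gamma(q))^N\ge\Pi(v(t))-\Lambda(t,q)+c\,\Gamma(q).$$
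Direct expansion gives
$$\Lambda(t,q)+\Lambda(q,t)=\lambda(t)+\lambda(q)+(v(t)-v(q))(t^N-q^N).$$
Since $\Lambda(q,t)\ge0$, it follows that $\Lambda(t,q)\le\lambda(t)+\lambda(q)+C(t-q)^2$.

We next bound the policy's payoff from above. On the event $\{r\le B<U\}$, use $A_F\le\frac32A$ and (A.4) to get
$$(U-B)x_F(B)\le(U-B)A_F(B)^N\le\Pi(U)+C(U-B)A(B)^{N-1}\,\Gamma(A(B))_+.$$
Here $\Gamma(A(B))_+\le|\Gamma(Q)|+A(B)-Q$. By (A.4) again,
$$(U-B)A(B)^{N-1}(A(B)-Q)\le(U-B)(A(B)^N-Q^N)\le\Lambda(T,Q).$$
Thus, almost surely on this event,
$$(U-B)x_F(B)\le\Pi(U)+C|\Gamma(Q)|+C\Lambda(T,Q).$$
Off the event the left side is nonpositive, so the bound still holds. Condition on $T=t$ and subtract from the bound on $\Pi_F(v(t))$. □

*Proof of Proposition 3.* We choose a large constant $K$, then a small $\gamma\le1$, and then $H_0\le\gamma^4$. Until the last step, $c$ and $C$ do not depend on $\gamma$. They do not depend on $K$ before $K$ is fixed in Step 2. Set
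$$\ell=\gamma\sqrt H,\qquad w=\begin{cases}2H&\text{for a deterministic policy},\\2H+K\sqrt\epsilon&\text{otherwise}.\end{cases}$$
Then $\sqrt\epsilon\le\gamma\ell$ and $w\le(K+2)\gamma\ell\le\ell/2$.

*Step 1: choosing locations.* For $t\in[t_4,1]$, let
$$g(t)=E\big[\Lambda(T,Q)+\lambda(Q)+(T-Q)^2\mid T=t\big]+\lambda(t)+\sqrt\epsilon\,\kappa(t).$$
On $\{T\ge t_4\}$ we have $|T-Q|\le C|T^+-Q^+|$. Also, $\int_{t_1}^1\kappa=E|T^+-Q^+|$. Lemma 3 therefore gives $\int_{t_4}^1g\le C\epsilon$.

Cut $[t_4,1]$ into blocks of length $\ell$, discarding the remainder. By Markov's inequality, the average of $g$ is at most $C\epsilon$ on at least half of them. There are at least $c/\sqrt H$ such blocks, so we may select $k$ of them, $J_1,\dots,J_k$.

Disjoint intervals of length $2w$ cover at least half of each $J_j$. On one of them, which we call $I_j$, the average of $g$ is at most $C\epsilon$.

*Step 2: constructing the perturbation.* We construct $\psi$, supported on $\bigcup_jI_j$, and points $q_j$ such that
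$$\Gamma(q_j)\ge H/4,\qquad\lambda(q_j)\le C\epsilon,\qquad\operatorname{dist}(q_j,I_j)\le C\sqrt\epsilon.\tag{A.6}$$

*General policies.* Let $\psi=H/w$ on the left half of each $I_j$ and $\psi=-H/w$ on the right half. Then $\Psi$ is a tent of height $H$ over each $I_j$. Choose $q_j$ in the middle half of $I_j$ with $g(q_j)\le C\epsilon$. Then $\lambda(q_j)\le C\epsilon$ and $\kappa(q_j)\le C\sqrt\epsilon$. By (A.5),
$$\Gamma(q_j)\ge\frac H2-\frac{CH\sqrt\epsilon}{w}\ge\frac H2-\frac{CH}{K}.$$
Fix $K$ so large that this is at least $H/4$.

*Deterministic policies.* Now $Q=\zeta(T)$ for a measurable function $\zeta$. Its level sets are null, because $Q$ is uniform. Hence $\mu_j(q)=|\{t\in I_j:\zeta(t)\le q\}|$ is continuous. Let $\psi=1/2$ on the half of $I_j$ where $\zeta$ is smallest, and $\psi=-1/2$ on the other half. Then
$$\Gamma(q)=\frac12\sum_j\min\{\mu_j(q),\,2w-\mu_j(q)\},$$
and every summand is nonnegative.

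The set of $t\in I_j$ with $\mu_j(\zeta(t))\in[w/2,3w/2]$ has measure $w$. It therefore contains a point $t$ with $g(t)\le C\epsilon$. Take $q_j=\zeta(t)$. Then $\Gamma(q_j)\ge w/4=H/2$ and $\lambda(q_j)+(t-q_j)^2\le C\epsilon$, which proves (A.6).

*Step 3: the size of the perturbation.* In both cases $\|\psi\|_\infty=H/w\le1/2$ and $|\Psi|\le H$, and $\Psi$ vanishes outside $\bigcup_jI_j$. Since $|F^N-\hat F^N|\le N|\Psi\circ\hat F|$,
$$D_p(F^N,\hat G)^p\le CkwH^p.$$
This is the claimed bound on the distance. By (A.5) and the Cauchy–Schwarz inequality,
$$E|\Gamma(Q)|=\int_0^1|\Gamma|\le2kwH+\frac Hw\sum_j\int_{I_j}\sqrt g\le CkH(w+\sqrt\epsilon)\le C\gamma\,k\ell H.\tag{A.7}$$

*Step 4: the regret.* For $t\in J_j$, (A.6) gives $|t-q_j|\le C\ell$. If $H_0$ is small, Lemma 4 applies to $t$ and $q_j$. Integrate it over $S=\bigcup_jJ_j$, using (A.6), (A.7) and the bound on the average of $g$ over each block:
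$$\int_SR_F(v(t))\,dt\ge k\ell\,(cH-C\epsilon-C\ell^2)-C\gamma\,k\ell H\ge k\ell H\,(c-C\gamma).$$
Fix $\gamma$ so that $C\gamma\le c/2$.

The set $v(S)$ has $\hat F$-measure $k\ell$, and the average of $R_F$ over it is at least $cH/2$. This proves the bound on the essential supremum. Finally, $R_F\ge0$ and $dF/d\hat F\ge1/2$, so
$$\int R_F\,dF\ge\frac{c\gamma}{4}\,kH^{3/2}.\qquad\square$$
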